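# A Short Proof of a Sufficient Condition for Weak Sharp Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a weakly efficient point of a multiobjective problem with convex differentiable objectives. Suppose that, near this point, one gradient is metrically regular and the others are strongly monotone and Lipschitz. Bianchi, Kassay and Pini showed that the convex hull of the gradients is then metrically regular, with an explicit constant, and that the point is locally weak sharp efficient of order two. We derive both conclusions from the gradient inequality and one minimization over a ball. For two or more objectives, the argument needs no Lipschitz assumption and gives a smaller constant. An example shows that the neighbourhoods named in the original statement must in general be reduced.

**Keywords** Weak sharp efficiency · Convex multiobjective optimization · Metric regularity · Strong monotonicity · Quadratic growth

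**Mathematics Subject Classification** 49J53 · 49K40 · 90C29 · 90C31

## 1 Introduction

Weak sharp minima, studied by Burke and Ferris [1], are minima near which the objective grows at a controlled rate with the distance from the solution set. Bednarczuk [2] carried this notion over to vector problems. For convex differentiable objectives $f_1,\dots,f_m$, Bianchi, Kassay and Pini [3, Theorem 4.1] obtained local weak sharp efficiency of order two from the metric regularity of the map
$$H_F(x)=\operatorname{conv}(\nabla f_1(x),\dots,\nabla f_m(x)).$$
They assume that, locally, one gradient is metrically regular and the others are strongly monotone and Lipschitz.

Their proof splits the simplex of weights into two regions. A perturbation theorem for metric regularity handles the first, a surjectivity theorem for maximal monotone operators handles the second, and a linear system balances the resulting constants. Sharpness then follows from an equilibrium reformulation, a formula for the subdifferential of a supremum, and a growth theorem from [4].

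The purpose of this note is to prove the theorem without any of these tools. Adding two gradient inequalities shows that a metrically regular gradient of a convex function is itself locally strongly monotone. All the objectives then satisfy one and the same inequality, which passes to their convex combinations. Regularity and sharpness each follow from it in a few lines. The Lipschitz constants enter only at the end, when our constant is compared with that of [3].

The underlying ideas have a history.

- For a convex function, the equivalence between metric regularity of the subdifferential and uniform quadratic growth is due to Aragón Artacho and Geoffroy [5]. Related results in [6, 7] obtain growth through Ekeland's principle. Our Lemma 3.1 is a version of one direction of this equivalence. Its direct proof adapts the classical duality between smoothness and strong convexity (see [8, 9]).
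- Proposition 3.1 applies the standard estimate for strongly monotone variational inequalities one weight at a time. For this approach to vector problems, see Lee, Kim, Lee and Yen [10].
- Bianchi, Miglierina, Molho and Pini [11, Proposition 3.6] showed that the weakly efficient set is Lipschitz stable under tilt perturbations when all objectives are strongly convex and of class $C^{1,1}$.
- The growth we obtain is strict efficiency in the sense of Jiménez [12], whose link with strong convexity is studied in [13].

Our contribution is the short, self-contained route, together with a form of the estimate that recovers the constant of [3] in the $\ell_1$-norm used there.

One clause of the original statement needs correction. It asserts regularity along with the neighbourhood $\mathcal U(\bar x)$ of the hypotheses and the whole space $\mathbb R^n$. Read literally, this is false for each of the two sets (Example 4.1). We prove metric regularity on suitable neighbourhoods, and linear openness along with a smaller neighbourhood of $\bar x$ and the whole of $\mathbb R^n$.

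Section 2 fixes the notation. Section 3 contains the two estimates, and Section 4 deduces the theorem from them.

## 2 Preliminaries

As in [3], $\|\cdot\|$ is the $\ell_1$-norm, and the distances $d$ and open balls $B(x,r)$ refer to it. With $\|\cdot\|_\infty$ the maximum norm, we have
$$|\langle u,v\rangle|\le\|u\|\,\|v\|_\infty,\qquad \|v\|_\infty\le\|v\|\le n\|v\|_\infty\qquad(u,v\in\mathbb R^n).$$

A map $T:\mathbb R^n\rightrightarrows\mathbb R^n$ is *metrically regular* around a point $(\bar x,\bar y)$ of its graph, with constant $\kappa>0$, iff
$$d(x,T^{-1}(y))\le \kappa\, d(y,T(x))\tag{1}$$
for all $x$ in a neighbourhood $\mathcal U$ of $\bar x$ and all $y$ in a neighbourhood $\mathcal V$ of $\bar y$. A map $g:\mathbb R^n\to\mathbb R^n$ is *strongly monotone* on a set, with constant $\alpha>0$, iff $\langle g(z)-g(x),z-x\rangle\ge\alpha\|z-x\|^2$ for all $x,z$ in that set.

Throughout, $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ has convex differentiable components. Convex differentiable functions on $\mathbb R^n$ have continuous gradients [14, Corollary 25.5.1]. For $\lambda$ in the unit simplex $\Sigma_{m-1}\subset\mathbb R^m$, put $f^\lambda=\sum_i\lambda_if_i$, so that
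$$H_F(x)=\{\nabla f^\lambda(x):\lambda\in\Sigma_{m-1}\}.$$

We call $H_F$ *uniformly regular near $\bar x$*, with constant $\kappa$, iff there are $r,\tau>0$ such that $T=H_F$ satisfies (1) for all $x\in B(\bar x,r)$ and all $y\in\mathbb R^n$ with $d(y,H_F(x))<\tau$. This property has two immediate consequences.

- $H_F$ is metrically regular, with constant $\kappa$, around $(\bar x,\bar y)$ for every $\bar y\in H_F(\bar x)$. Indeed, if $\bar y=\nabla f^\lambda(\bar x)$, then $d(y,H_F(x))\le\|y-\nabla f^\lambda(x)\|<\tau$ for $(x,y)$ near $(\bar x,\bar y)$.
- $H_F$ is linearly open along with $B(\bar x,r)$ and $\mathbb R^n$. That is, $B(u,\rho)\subset H_F(B(x,\kappa\rho))$ whenever $x\in B(\bar x,r)$, $u\in H_F(x)$ and $0<\rho<\tau$.

A point $\bar x$ is *weakly efficient*, written $\bar x\in\mathrm{WE}_F$, iff no $z$ satisfies $f_i(z)<f_i(\bar x)$ for all $i$. In that case $0\in H_F(\bar x)$. Otherwise, separation would give $h$ with $\langle\nabla f_i(\bar x),h\rangle<0$ for all $i$, and a small step along $h$ would decrease every objective.

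Finally, $\bar x$ is *locally weak sharp efficient of order two*, written $\bar x\in\mathrm{LWSE}^2_F$, iff there is $\alpha>0$ such that
$$F(z)-F(\bar x)\notin\alpha\, d^2(z,\mathrm{WE}_F)\,B(0,1)-\mathbb R^m_+\tag{2}$$
for all $z\notin \mathrm{WE}_F$ near $\bar x$.

## 3 Regularity of Gradients and of Their Convex Hull

The proof is built on the inequality
$$\|z-x\|\,\|z-x\|_\infty\le K\,\langle\nabla f(z)-\nabla f(x),z-x\rangle.\tag{3}$$
It holds with $K=1/\alpha$ wherever $\nabla f$ is strongly monotone with constant $\alpha$. It is preserved when $K$ is increased, and under convex combinations of functions. We first show that metric regularity also implies it.

**Lemma 3.1** *Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, and let $\nabla f$ be metrically regular around $(\bar x,\nabla f(\bar x))$ with constant $k$. Then (3) holds with $K=2k\sqrt n$ for all $x,z$ near $\bar x$.*

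*Proof* By continuity of $\nabla f$, there is $\delta>0$ such that $x\in\mathcal U$ and $\nabla f(x)+v\in\mathcal V$ whenever $\|x-\bar x\|<\delta$ and $\|v\|<\delta$. The fibres of $\nabla f$ are closed. So, for such $x$ and $v$, (1) provides a point $w$ with
$$\nabla f(w)=\nabla f(x)+v,\qquad\|w-x\|\le k\|v\|.$$
For any $z$, convexity gives
$$f(z)\ge f(w)+\langle\nabla f(x)+v,z-w\rangle,\qquad f(w)\ge f(x)+\langle\nabla f(x),w-x\rangle .$$
Adding these and writing $h=z-x$, we get
$$D(z,x):=f(z)-f(x)-\langle\nabla f(x),h\rangle\ \ge\ \langle v,z-w\rangle\ \ge\ \langle v,h\rangle-k\|v\|\,\|v\|_\infty.\tag{4}$$

Now let $x,z\in B(\bar x,\min\{\delta,k\delta\})$. We use (4) with the two vectors
$$v=\frac{\|h\|}{2kn}\operatorname{sign}(h)\qquad\text{and}\qquad v=\frac{h_j}{2k}\,e_j,$$
where the sign is taken componentwise, $|h_j|=\|h\|_\infty$, and $e_j$ is the $j$th unit vector. Both have norm at most $\|h\|/(2k)<\delta$. They give, respectively,
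$$D(z,x)\ge\frac{\|h\|^2}{4kn}\qquad\text{and}\qquad D(z,x)\ge\frac{\|h\|_\infty^2}{4k}.$$
By symmetry, the same bounds hold for $D(x,z)$. Hence
$$\langle\nabla f(z)-\nabla f(x),h\rangle=D(z,x)+D(x,z)\ge\frac1{4k}\Big(\frac{\|h\|^2}{n}+\|h\|_\infty^2\Big)\ge\frac{\|h\|\,\|h\|_\infty}{2k\sqrt n}.\qquad\square$$

Once all the objectives satisfy (3), every weight can be treated in the same way.

**Proposition 3.1** *Let $K,r>0$, and suppose that each $f_i$ satisfies (3) for all $x,z\in C=\operatorname{cl}B(\bar x,2r)$. Then*
$$d(x,H_F^{-1}(y))\le K\,d(y,H_F(x))$$
*whenever $x\in B(\bar x,r)$ and $d(y,H_F(x))<r/K$.*

*Proof* Choose $\lambda\in\Sigma_{m-1}$ such that $\rho:=d(y,H_F(x))=\|y-\nabla f^\lambda(x)\|$, and let $z$ minimize $f^\lambda-\langle y,\cdot\rangle$ on the compact convex set $C$. Since $x\in C$, optimality gives $\langle\nabla f^\lambda(z)-y,z-x\rangle\le0$. Together with (3) for $f^\lambda$, this yields
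$$\|z-x\|\,\|z-x\|_\infty\le K\langle y-\nabla f^\lambda(x),z-x\rangle\le K\rho\,\|z-x\|_\infty .$$
Thus $\|z-x\|\le K\rho<r$, and $z$ is an interior point of $C$. It follows that $\nabla f^\lambda(z)=y$, so $z\in H_F^{-1}(y)$. $\square$

## 4 Application: Local Weak Sharp Efficiency

Parts (b) and (c) below are the conclusions of [3, Theorem 4.1], with the neighbourhoods corrected as explained in the introduction.

**Theorem 4.1** *Let $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ have convex differentiable components, and let $\bar x\in\mathrm{WE}_F$. Assume that:*

(i) *for some $i_0$, the map $\nabla f_{i_0}$ is metrically regular around $(\bar x,\nabla f_{i_0}(\bar x))$ with constant $k$;*

(ii) *for each $i\ne i_0$, the map $\nabla f_i$ is strongly monotone with constant $\alpha_i$ on a neighbourhood of $\bar x$.*

*Let $K$ be the largest of the numbers $2k\sqrt n$ and $1/\alpha_i$, $i\neq i_0$. Then:*

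(a) *$H_F$ is uniformly regular near $\bar x$, and hence metrically regular around $(\bar x,0)$, with constant $K$.*

(b) *$\bar x\in\mathrm{LWSE}^2_F$. More precisely, for all $z$ near $\bar x$,*
$$\max_i\,\big(f_i(z)-f_i(\bar x)\big)\ge\frac{\|z-\bar x\|^2}{4nK}.\tag{5}$$

(c) *If, in addition, each $\nabla f_i$ with $i\ne i_0$ is Lipschitz near $\bar x$ with constant $L_i$, then (a) holds with the constant*
$$k'=k+\sum_{i\ne i_0}\frac{1+kL_i}{\alpha_i}.$$
*Moreover, $K<k'$ when $m\ge2$.*

*Proof* By Lemma 3.1 and (ii), there is $r>0$ such that every $f_i$ satisfies (3), with constant $K$, on $\operatorname{cl}B(\bar x,2r)$.

(a) Apply Proposition 3.1, and recall that $0\in H_F(\bar x)$.

(b) Choose $\lambda\in\Sigma_{m-1}$ with $\nabla f^\lambda(\bar x)=0$, so that $\bar x$ minimizes $f^\lambda$. For $z\in B(\bar x,r)$, let $p=(\bar x+z)/2$. Convexity and (3) give
$$f^\lambda(z)-f^\lambda(\bar x)\ge f^\lambda(z)-f^\lambda(p)\ge\langle\nabla f^\lambda(p),z-p\rangle=\langle\nabla f^\lambda(p)-\nabla f^\lambda(\bar x),p-\bar x\rangle\ge\frac{\|z-\bar x\|^2}{4nK}.$$
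The left-hand side is an average of the numbers $f_i(z)-f_i(\bar x)$, so (5) follows.

Now take $\alpha=1/(4nK)$ and $z\neq\bar x$. Since $d(z,\mathrm{WE}_F)\le\|z-\bar x\|$, each vector of the set in (2) has all its components smaller than $\alpha\|z-\bar x\|^2$. By (5), $F(z)-F(\bar x)$ is not such a vector.

(c) If $m=1$, then $H_F=\nabla f_1$ and $k'=k$, and the claim follows from (i) and the continuity of $\nabla f_1$. Let $m\ge2$ and $i\ne i_0$. For $h=t(1,\dots,1)$ with small $t>0$,
$$\alpha_in^2t^2\le\langle\nabla f_i(\bar x+h)-\nabla f_i(\bar x),h\rangle\le L_i\|h\|\,\|h\|_\infty=L_int^2 .$$
Hence $L_i/\alpha_i\ge n$, and
$$k'\ge(n+1)k+\frac1{\alpha_i}\ge2k\sqrt n+\frac1{\alpha_i}.$$
This holds for every $i\ne i_0$, so $k'>K$, and (a) gives the claim. $\square$

**Remark 4.1** The two test vectors in Lemma 3.1 are needed only to reach the constant $k'$ in the $\ell_1$-norm. If the Euclidean norm replaces both $\|\cdot\|$ and $\|\cdot\|_\infty$, the single choice $v=h/(2k)$ in (4) suffices. The theorem and its proof then hold with $n$ replaced by $1$ in all constants.

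**Remark 4.2** Parts (a) and (b) cover problems that [3, Theorem 4.1] does not. The function $F(x)=(|x|^{3/2},\,|x|^{3/2}+x)$ on $\mathbb R$ satisfies (i) and (ii) at $\bar x=0$, although neither derivative is Lipschitz near that point.

It remains to discuss the neighbourhoods. Suppose that (i) holds with $\mathcal U=\mathcal V=\mathbb R^n$ and that (ii) holds on $\mathbb R^n$. Then $\delta$ and $r$ may be taken arbitrarily large, and $H_F$ satisfies (1) for all $x$ and $y$. Under local hypotheses, however, neither of the two sets named in [3, Theorem 4.1] can be kept in (1).

**Example 4.1** Let $n=1$ and $m=2$, and take convex functions with
$$f_1'(x)=\min\{x-1,0\},\qquad f_2'(x)=\min\{x,2\}.$$
The point $\bar x=0$ minimizes $f_2$, so it is weakly efficient. On $\mathcal U=\,]-2,2[$, the map $f_2'$ is Lipschitz and strongly monotone, with $L_2=\alpha_2=1$.

The continuous map $f_1'$ satisfies (1) with constant $3$ on $\mathcal U$ and $\mathcal V=\,]-3/2,-1/2[$. Indeed, the only preimage of $y\in\mathcal V$ is $1+y$. For $x\le1$ we have $|x-1-y|=|f_1'(x)-y|$, and for $1<x<2$ we have $|x-1-y|<1+|y|<3|y|=3|f_1'(x)-y|$. Thus all the hypotheses of [3, Theorem 4.1] hold.

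Here $H_F(x)=[f_1'(x),f_2'(x)]$. Since $H_F^{-1}(3)=\emptyset$, inequality (1) cannot hold for all $y\in\mathbb R$, whatever the constant and the neighbourhood of $\bar x$.

Next, for $0<\varepsilon<1$ we have $H_F^{-1}(-\varepsilon)=[-\varepsilon,1-\varepsilon]$, and therefore
$$d\big(\tfrac32,H_F^{-1}(-\varepsilon)\big)=\tfrac12+\varepsilon,\qquad d\big(-\varepsilon,H_F(\tfrac32)\big)=\varepsilon .$$
So (1) cannot hold for all $x\in\mathcal U$, whatever the constant and the neighbourhood of $y=0$.

## 5 Conclusions

For convex differentiable objectives, the two kinds of hypothesis in the theorem of Bianchi, Kassay and Pini lead locally to the single inequality (3). At a weakly efficient point, this inequality gives both the metric regularity of $H_F$ and weak sharp efficiency of order two, with no Lipschitz assumption. Lemma 3.1 and Proposition 3.1 use the fact that the maps are gradients. The auxiliary results of [3, Sect. 3] on general monotone maps are therefore bypassed rather than reproved.
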